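\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Worst-Case Error of the Logistic Expansion\\ for Closed Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a closed queueing network to measurements requires fast estimates of its
normalizing constant $G$. Casale's logistic expansion provides such an estimate,
$\hG$, but its accuracy has been established only asymptotically and only for a
perturbed model. We determine how large its error can be. For every product-form
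network with $K$ single-server nodes and any number of infinite servers, the
unperturbed expansion, in its $K$-dimensional form, satisfies
$2^{-K/2}\le G/\hG\le e^K$, whatever the demands, the populations and the number
of classes. As $K$ grows, the supremum of this ratio is
$(1+o(1))e^{K-1}/\sqrt{2\pi K}$, and nearly balanced star networks approach it.
No multiplier that depends only on the model size and the populations can bring
the worst-case error factor below $e^{K/2-O(\log K)}$. For the perturbed model we
obtain a uniform error bound and the best exponent for the upper bound. We also
prove that, on every network with $K\ge2$ and no infinite servers, the error of
the companion sampling method decays more slowly than any power of the sample size.
\end{abstract}

\section{Introduction}
Queueing models of software systems are often calibrated automatically from
monitoring data. When concurrency is limited, the usual model is a closed
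multiclass product-form network~\cite{BCMP}. Its likelihood contains a normalizing
constant $G$, which an optimizer has to evaluate at many demand matrices. These
matrices are not known in advance, so an approximation of $G$ needs to be reliable
over the whole parameter space.

Casale~\cite{Cas} proposed the \emph{logistic expansion} (LE) for this purpose. It
applies Laplace's method to an integral form of $G$ after a logistic change of
variables. He proves a relative error of $O(1/N)$, where $N$ is the population,
for fixed demands, a fixed class mix and no infinite servers. The proof requires
adding $\epsilon N$ self-looping jobs to every node, with $\epsilon>0$ fixed. His
implementation takes $\epsilon=10^{-10}$, so in effect it runs at $\epsilon=0$,
where that theorem gives no information. There he observes mean errors near $25\%$
on random networks with up to six nodes.

We ask how far this guarantee can be strengthened. For networks with $K$
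single-server nodes, we prove that the unperturbed LE is always within a factor
$e^K$ of $G$, regardless of demands, populations, classes and infinite servers. We
then construct networks on which it underestimates $G$ by a factor
$(1+o(1))e^{K-1}/\sqrt{2\pi K}$, and prove that asymptotically none is worse. For
the perturbed constant, the logarithmic error of LE in its $K$-dimensional form is
at most $K/(1+\epsilon N)$. This includes infinite servers, for which \cite{Cas}
offers LE as a heuristic. Finally, we find the convergence rate of the
\emph{logistic sampling} method of \cite{Cas} when $K\ge2$ and there are no
infinite servers. With $J$ samples it is $\exp(-\Theta(\sqrt{\log J}))$, rather
than the $O(J^{-1/2})$ stated there.

Section~\ref{sec:bg} gives definitions and earlier work. Section~\ref{sec:exact}
derives an exact expression for the error, which Section~\ref{sec:wc} uses to find
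the worst case. Section~\ref{sec:mc} treats sampling and Section~\ref{sec:concl}
concludes. Two technical lemmas are proved in the Appendix.

\section{Background}\label{sec:bg}

\subsection{Notation}\label{sec:not}
A \emph{network} has $K$ single-server nodes with fixed rates, any number of
infinite servers, and $R$ classes with populations $N_r\ge1$, $N=\sum_rN_r$.
Class $r$ has demand $\theta_{kr}\ge0$ at single-server node $k$ and total demand
$\sigma_r\ge0$ at the infinite servers, not all zero. For $\epsilon\ge0$ let
\[
a=1+\epsilon N,\qquad \ell_r(y)=\sigma_r+\sum_k\theta_{kr}y_k,\qquad
\Psi(y)=\sum_k(a\log y_k-y_k)+\sum_rN_r\log\ell_r(y).
\]
The perturbed normalizing constant of \cite{Cas} is
\begin{equation}\label{eq:G}
G^\epsilon=\frac{1}{\Gamma(a)^K\prod_rN_r!}\int_{\R_+^K}e^{\Psi(y)}\prod_k\frac{dy_k}{y_k}.
\end{equation}
At $\epsilon=0$ this is the McKenna--Mitra integral for $G$~\cite{MM}.

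The function $\Psi$ is strictly concave and has a unique maximizer $\hat y>0$. Let
$H$ be the Hessian of $-\Psi$ at $\hat y$ in the coordinates $\log y_k$. The
\emph{$K$-dimensional form} of LE and its error ratio are
\begin{equation}\label{eq:LE}
\hG^\epsilon=\frac{e^{\Psi(\hat y)}}{\Gamma(a)^K\prod_rN_r!}\sqrt{\frac{(2\pi)^K}{\det H}},
\qquad \rho=\frac{G^\epsilon}{\hG^\epsilon}.
\end{equation}
We write $\hG=\hG^0$. At $\epsilon=0$, $\log\rho$ is the error that LE introduces
in the log-likelihood of one state sample. Vector norms are Euclidean. We use the
remainder in Stirling's formula,
\[
\mu(s)=\log\Gamma(s)-(s-\tfrac12)\log s+s-\tfrac12\log2\pi ,
\]
which is decreasing and satisfies $0<\mu(s)<1/(12s)$ for $s>0$.

Casale uses the coordinates $\log v$, where $v=\sum_ky_k$, and $\log(y_k/y_K)$ for
$k<K$. The change from $\log y$ to these has unit Jacobian, so it preserves both
the maximum of the integrand and the Hessian determinant there. Hence
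\eqref{eq:LE} is his Laplace approximation for models with infinite servers.
Without infinite servers he integrates over $v$ exactly, which multiplies
\eqref{eq:LE} by $e^{\mu(N+Ka)}$. For that variant our upper bounds on $\rho$ hold
unchanged, and our lower bounds hold up to a factor $e^{-1/(12(N+K))}$.

\subsection{Error guarantees: state-of-the-art}

\subsubsection{Queueing networks}
Exact recursions such as convolution~\cite{RK} and RECAL~\cite{CG} have costs
that are polynomial in $N$ only for bounded $R$ or bounded $K$. Asymptotic
expansions with error bounds are known for networks in normal usage~\cite{MM} and
for single-class networks~\cite{BK}. We know of no earlier bound for LE that is
uniform in the demands.

\subsubsection{Laplace's method}
The use of logistic coordinates for Laplace approximation on the simplex goes back
to MacKay~\cite{Mac}. General nonasymptotic bounds, such as \cite{Spo,KK}, require
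the integrand to be sufficiently close to a Gaussian. For \eqref{eq:G} at
$\epsilon=0$ this can fail however large $N$ is. Lee~\cite{Lee} gives asymptotics
for Dirichlet integrals with a maximizer on the boundary, under assumptions of
uniqueness and nondegeneracy. Our extremal networks approach a configuration in
which the maximizer is not unique.

\subsubsection{Volume estimates}
The closest result is due to Barvinok and Rudelson~\cite{BR}. From the analytic
center of a section of an orthant, they estimate its volume within a factor
exponential in the codimension. Without infinite servers, the simplex integral of
\cite{Cas} shows that $G$ is an explicit multiple of the volume of
\[
\Big\{(u,\xi)\ge0:\ \textstyle\sum_ku_k=1,\ \
\xi_{r0}+\dots+\xi_{rN_r}=\sum_k\theta_{kr}u_k\ \text{ for all } r\Big\}.
\]
Their theorem therefore yields a different formula for $G$, with error $e^{O(R)}$.
Our bounds concern LE itself and do not grow with $R$. As in \cite{BR}, we use
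Ball's form of the Brascamp--Lieb inequality~\cite{Ball}, although we apply it to
the integrand and not to a Fourier transform. Our lower bound on $\rho$ uses the
peakedness argument of Kanter~\cite{Kan} and Vaaler~\cite{Vaa}. None of our
results restricts general randomized methods for log-concave
integration~\cite{LV}.

\subsection{Motivating example: a shared server}\label{sec:star}
The \emph{star network} with parameters $n\in\mathbb N$ and $\delta\in(0,1)$ has
$m=K-1$ classes of $n$ jobs each and no infinite servers. Class $r$ visits only
its private node $r$ and the shared node $K$, with demands
\begin{equation}\label{eq:star}
\theta_{rr}=\frac{\delta}{a+n\delta},\qquad
\theta_{Kr}=\frac{1-\delta}{a+mn(1-\delta)}.
\end{equation}
For large $n$ we have $\theta_{rr}\approx m\theta_{Kr}$, so the load is nearly
balanced.

Table~\ref{tab} compares this network with one in which all jobs stay at a single
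node. In the latter, each idle node contributes the Stirling factor
$e/\sqrt{2\pi}\approx1.084$ to $\rho$. This suggests a simple repair, for which we
claim no novelty: multiply LE by a power of that constant. The star network loses
almost a factor $e$ per node, so such a repair cannot work in general.

\begin{table}[h]
\centering
\caption{The ratio $G/\hG$ at $\epsilon=0$. All entries are values of closed-form
expressions.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
$K$ & 4 & 6 & 16 & 64\\
\midrule
One busy node, $N\to\infty$ & 1.28 & 1.50 & 3.37 & 165\\
Star networks (Theorem~\ref{thm:star}) & 4.63 & 26.5 & $3.37\cdot10^5$ & $1.15\cdot10^{26}$\\
Upper bound (Theorem~\ref{thm:bounds}) & 54.6 & 403 & $8.89\cdot10^6$ & $6.24\cdot10^{27}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Exact results}\label{sec:exact}

\subsection{Integral form of the error}
To each job $j$ of class $r$ we associate the vector $p_j\in\R^K$ with entries
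$p_{kj}=\theta_{kr}\hat y_k/\ell_r(\hat y)$. The $K\times N$ matrix $P$ with these
columns is nonnegative and has column sums at most one. Define
\[
f(z)=z^{a-1}e^{a(1-z)},\qquad \phi(z)=ze^{1-z}\qquad(z>0),
\]
and set both functions to zero for $z\le0$.

\begin{proposition}\label{pro:form}
In every network $H=aI+PP^T$ and
\begin{equation}\label{eq:rho}
\rho=\sqrt{\frac{\det H}{(2\pi)^K}}\int_{\R^K}\prod_{k=1}^Kf(z_k)\prod_{j=1}^N\phi(x_j)\,dz,
\qquad x_j=1+p_j^T(z-\one).
\end{equation}
In the star network, each job of class $r$ has $p_j=\delta e_r+(1-\delta)e_K$.
\end{proposition}
\begin{proof}
Stationarity of $\Psi$ reads
\begin{equation}\label{eq:stat}
\hat y=a\one+\sum_jp_j .
\end{equation}
Differentiating twice in $\log y$ gives
$H=\diag(\hat y)-\sum_j(\diag(p_j)-p_jp_j^T)=aI+PP^T$. Now put $y_k=\hat y_kz_k$
in \eqref{eq:G}. For a job $j$ of class $r$ we have $\ell_r(y)/\ell_r(\hat y)=x_j$,
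and \eqref{eq:stat} gives
$\sum_k(y_k-\hat y_k)=a\sum_k(z_k-1)+\sum_j(x_j-1)$. This proves \eqref{eq:rho}.
For the star network, the vector of denominators in \eqref{eq:star} satisfies
$\ell_r=1$ for all $r$ and solves \eqref{eq:stat}, so it equals $\hat y$.
\end{proof}

\subsection{Weights of nodes and jobs}
Jobs with $p_j=0$ do not affect \eqref{eq:rho} and are omitted from now on. Put
\[
\tau_k=a(H^{-1})_{kk},\qquad t_j=p_j^TH^{-1}p_j .
\]
These weights lie in $(0,1]$ and sum to $K$. The next lemma lets us charge the
error caused by all the jobs to the $K$ nodes.

\begin{lemma}\label{lem:lev}
If $b>0$ and $B=bI+PP^T$, then
\[
\sum_j(p_j^TB^{-1}p_j)^2\le\tr(B^{-1}PP^TB^{-1})=\tr B^{-1}-b\tr B^{-2}.
\]
\end{lemma}
\begin{proof}
Since $\|p_j\|\le1$, we have $p_j^TB^{-1}p_j\le\|B^{-1}p_j\|$. Square, sum over
$j$, and use $PP^T=B-bI$.
\end{proof}

We also need two gamma integrals. Let
\[
c(a)=1+(a-1)\log\Big(1-\frac1a\Big)=\sum_{i\ge1}\frac{a^{-i}}{i(i+1)},\qquad c(1)=1,
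\]
so that $1/(2a)\le c(a)\le1/a$. From
$\int_0^\infty z^se^{-\lambda z}dz=\Gamma(s+1)\lambda^{-s-1}$ and the definition
of $\mu$ we get
\begin{equation}\label{eq:1d}
\frac1{\sqrt{2\pi t}}\int\phi^{1/t}=e^{\mu(1/t)},\qquad
\sqrt{\frac{a}{2\pi\tau}}\int f^{1/\tau}=e^{c(a)/\tau}\chi(\tau),
\end{equation}
where
\[
\chi(\tau)=\begin{cases}\sqrt{\tau/2\pi}&\text{if }a=1,\\[1mm]
\sqrt{1-1/a}\;e^{\mu((a-1)/\tau)}&\text{if }a>1.\end{cases}
\]
In both cases $\chi$ is increasing. Moreover $\chi(1)=e^{\mu(a)-c(a)}$, because
$\int f=\sqrt{2\pi/a}\,e^{\mu(a)}$.

\section{Worst-case error}\label{sec:wc}

\subsection{Main bounds}
\begin{theorem}\label{thm:bounds}
For every network and every $\epsilon\ge0$, with $a=1+\epsilon N$,
\[
\max\{2^{-K/2},\,e^{-K/a}\}\le\rho\le e^{Kc(a)} .
\]
In particular $|\log\rho|\le K/(1+\epsilon N)$, and $2^{-K/2}\le G/\hG\le e^K$.
\end{theorem}

For fixed $K$ and $\epsilon>0$ this recovers the $O(1/N)$ error of \cite{Cas},
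with an explicit constant that does not depend on demands, think times or class
mix. To see how tight it is, let $\rho_a^*(K)$ be the supremum of $\rho$ over all
networks with $K$ single-server nodes, each taken with $\epsilon=(a-1)/N$.

\begin{theorem}\label{thm:star}
Let $K\ge2$.
\begin{enumerate}
\item[(i)] Star networks give
\[
\rho_1^*(K)\ge\frac{e^{K-1}}{\sqrt{2\pi(K-1)}},\qquad
\rho_a^*(K)\ge\sqrt{1-1/a}\;e^{(K-1)c(a)}\quad(a>1).
\]
Hence $K^{-1}\log\rho_a^*(K)\to c(a)$ as $K\to\infty$, for every fixed $a\ge1$.
\item[(ii)] Let $a=1$ and $0<\gamma<1$. There is $n_0$, independent of $K$, such
that every star network with $\delta=1/2$ and $n\ge n_0$ has
$\rho\ge\frac{1-\gamma}{7}e^{\gamma(K-1)}$.
\end{enumerate}
\end{theorem}

By (ii), a bounded number of jobs per class already produces nearly the full
exponent. Without perturbation, we can identify the worst case up to a factor
$1+o(1)$.

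\begin{theorem}\label{thm:sharp}
As $K\to\infty$, the supremum of $G/\hG$ over all networks with $K$ single-server
nodes is
\[
\rho_1^*(K)=(1+o(1))\,\frac{e^{K-1}}{\sqrt{2\pi K}} .
\]
\end{theorem}

The mechanism is visible in \eqref{eq:rho}. In a star network the jobs force
$z_1\approx\dots\approx z_m$, and for small $\delta$ the integrand along this line
is about $e^{m(1-z)}$. Its mass lies at $z$ of order $1/m$. The Jacobian of the
logarithmic coordinates contributes one factor $z$ for each of the $m$ nodes,
although only one direction is free. It therefore moves the expansion point to
$z=1$, where the integrand is smaller by a factor of order $e^m$.

\subsection{Proof of Theorem \ref{thm:bounds}}

\subsubsection{Upper bound}
We use the geometric Brascamp--Lieb inequality~\cite{Ball}. If unit vectors $u_i$
and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^T=I$, then for measurable $g_i\ge0$
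\[
\int_{\R^K}\prod_ig_i(u_i^T\xi)\,d\xi\le\prod_i\Big(\int_\R g_i^{1/c_i}\Big)^{c_i}.
\]
The directions of $H^{-1/2}e_k$ and $H^{-1/2}p_j$, with weights $\tau_k$ and
$t_j$, satisfy the hypothesis. Substituting $\xi=H^{1/2}z$, and using that the
weights sum to $K$, we obtain for measurable $f_k,\phi_j\ge0$
\begin{multline}\label{eq:BL}
\sqrt{\frac{\det H}{(2\pi)^K}}\int\prod_kf_k(z_k)\prod_j\phi_j(x_j)\,dz\\
\le\prod_k\Big(\sqrt{\frac{a}{2\pi\tau_k}}\int f_k^{1/\tau_k}\Big)^{\tau_k}
\prod_j\Big(\frac1{\sqrt{2\pi t_j}}\int\phi_j^{1/t_j}\Big)^{t_j}.
\end{multline}
Take $f_k=f$ and $\phi_j=\phi$. By \eqref{eq:1d} and $t\mu(1/t)\le t^2/12$,
\begin{equation}\label{eq:up}
\log\rho\le Kc(a)+\sum_k\tau_k\log\chi(\tau_k)+\frac1{12}\sum_jt_j^2 .
\end{equation}
Here $\log\chi(\tau_k)\le\mu(a)-c(a)\le-5/(12a)$, while Lemma~\ref{lem:lev} gives
$\sum_jt_j^2\le\sum_k\tau_k/a$. The last two terms of \eqref{eq:up} thus have a
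negative sum, and $\rho\le e^{Kc(a)}$.

\subsubsection{First lower bound}
Write $w=z-\one$ and restrict \eqref{eq:rho} to $w\in[-h,h]^K$, where $h<1$. On
this cube $|p_j^Tw|\le h$ for all $j$. The average of the integrand at $w$ and
$-w$ is at least their geometric mean, so
\begin{equation}\label{eq:sym}
\rho\ge\sqrt{\frac{\det H}{(2\pi)^K}}\int_{[-h,h]^K}
\prod_k(1-w_k^2)^{(a-1)/2}\prod_j\big(1-(p_j^Tw)^2\big)^{1/2}\,dw .
\end{equation}
Let $h^2=\pi/4$. Since $1-\pi/4>e^{-\pi/2}$, concavity gives $\log(1-s)\ge-2s$ on
$[0,h^2]$. The integrand is therefore at least
$\exp(-(a-1)\|w\|^2-\|P^Tw\|^2)$. The indicator of $[-h,h]$ and the function
$e^{-s^2}$ both have integral $\sqrt\pi$. By Lemma~\ref{lem:peak} in the Appendix,
the integral in \eqref{eq:sym} is at least
$\int_{\R^K}e^{-w^THw}dw=\sqrt{\pi^K/\det H}$. Thus $\rho\ge2^{-K/2}$.

\subsubsection{Second lower bound}
Now let $h^2=4/5$, $b=a+3/2$ and $\nu=(a-1)h^2/2$. Bernoulli's inequality and the
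log-convexity of $\Gamma$ give
\[
\int_{-h}^h(1-s^2)^{(a-1)/2}ds\ge\int_{-h}^h\Big(1-\frac{s^2}{h^2}\Big)^{\nu}ds
=h\sqrt\pi\,\frac{\Gamma(\nu+1)}{\Gamma(\nu+3/2)}
\ge h\sqrt{\frac{\pi}{\nu+1}}=\sqrt{\frac{2\pi}b}.
\]
On $[0,4/5]$ we have $-\frac12\log(1-s)\le\frac s2+\frac23s^2$. Indeed, the
quotient $(-\frac12\log(1-s)-\frac s2)/s^2$ is increasing and is below $0.64$ at
$s=4/5$. Hence the product over jobs in \eqref{eq:sym} is at least the even
log-concave function
\[
\psi(w)=\exp\Big(-\tfrac12\|P^Tw\|^2-\tfrac23\sum_j(p_j^Tw)^4\Big).
\]
By Lemma~\ref{lem:peak} we may replace each truncated node factor with
$e^{-bw_k^2/2}$. Let $B=bI+PP^T$. Jensen's inequality under the law
$\mathcal N(0,B^{-1})$ then yields
\[
\rho\ge\sqrt{\frac{\det H}{\det B}}\,\exp\Big(-2\sum_j(p_j^TB^{-1}p_j)^2\Big).
\]
Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $PP^T$ and
$s_i=a/(a+\lambda_i)$. By Lemma~\ref{lem:lev},
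\[
-\log\rho\le\sum_i\Big(\frac12\log\frac{b+\lambda_i}{a+\lambda_i}
+\frac{2\lambda_i}{(b+\lambda_i)^2}\Big)
\le\frac1a\sum_i\Big(\frac34s_i+2s_i(1-s_i)\Big)\le\frac{121}{128}\,\frac Ka .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:star}}
Let $v_r=\delta e_r+(1-\delta)e_K$ and $Q=\sum_{r=1}^mv_rv_r^T$. By
Proposition~\ref{pro:form}, $H=aI+nQ$. The kernel of $Q$ is spanned by the unit
vector $u$ in the direction of $(1,\dots,1,-\delta/(1-\delta))$. If $Q'$ is the
restriction of $Q$ to $u^\perp$, then $\det H\ge an^m\det Q'$.

\subsubsection{Large populations}
In \eqref{eq:rho} substitute $z=\one+su+n^{-1/2}\xi$ with $\xi\in u^\perp$, so
that $dz=n^{-m/2}ds\,d\xi$. As $n\to\infty$,
\[
\prod_r\phi(1+n^{-1/2}v_r^T\xi)^n\to e^{-\xi^TQ\xi/2},
\]
and the limit has integral $\sqrt{(2\pi)^m/\det Q'}$ over $u^\perp$. Since $f$ is
lower semicontinuous, Fatou's lemma gives
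\[
\liminf_{n\to\infty}\rho\ge\sqrt{\frac a{2\pi}}\int_\R\prod_kf(1+su_k)\,ds .
\]
As $\delta\to0$ we have $u\to m^{-1/2}(1,\dots,1,0)$. Using $f(1)=1$, Fatou's
lemma again, and \eqref{eq:1d},
\[
\rho_a^*(K)\ge\sqrt{\frac{am}{2\pi}}\int f^m=e^{mc(a)}\chi(1/m).
\]
This gives both inequalities in (i). The limit follows from
Theorem~\ref{thm:bounds}.

\subsubsection{Bounded populations}
Let $a=1$ and $\delta=1/2$. The Gram determinant of the $v_r$ is
$\det Q'=(m+1)4^{-m}\ge4^{-m}$. Put $z_K=2-\zeta$ and keep only
$0<\zeta<\alpha=1-\gamma$. The other $m$ integrals factorize, and
\[
\rho\ge\frac1{e\sqrt{2\pi}}\int_0^\alpha g_n(\zeta)^m\,d\zeta,\qquad
g_n(\zeta)=\sqrt{\frac n{8\pi}}\int_0^\infty e^{1-z}\,
\phi\Big(1+\frac{z-\zeta}2\Big)^ndz .
\]
The function $g_n$ does not depend on $m$. Rescaling $z-\zeta$ by $n^{-1/2}$ shows
that $\liminf_ng_n(\zeta)\ge e^{1-\zeta}>e^\gamma$. By Fatou's lemma,
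$\alpha^{-1}\int_0^\alpha g_n\ge e^\gamma$ for $n\ge n_0(\gamma)$. Jensen's
inequality then gives $\int_0^\alpha g_n^m\ge\alpha e^{\gamma m}$. Since
$e\sqrt{2\pi}<7$, (ii) follows. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $a=1$ and $D=K-\log\rho$. In view of Theorem~\ref{thm:star}, we must show that
\begin{equation}\label{eq:goal}
D\ge1+\tfrac12\log(2\pi K)-o(1)
\end{equation}
along every sequence of networks with $K\to\infty$. We may assume $D\le\log K$,
since otherwise \eqref{eq:goal} is immediate.

\subsubsection{Step 1: a refined upper bound}
Let $\bar z_k$ and $\bar x_j$ be the means of $z_k$ and $x_j$ under the
probability density proportional to the integrand of \eqref{eq:rho}. By Jensen's
inequality, the integral does not decrease when the integrand is multiplied by the
exponential of an affine function that vanishes at $\bar z$. We can therefore
bound $\rho$ by \eqref{eq:BL} with
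\[
f_k(z)=f(z)\,e^{(1-\tau_k/\bar z_k)(z-\bar z_k)},\qquad
\phi_j(x)=\phi(x)\,e^{(1-(1+t_j)/\bar x_j)(x-\bar x_j)} .
\]
Let $\omega(s)=s-1-\log s\ge0$. Rescaling the variable in each gamma integral
shows that, compared with the choice $f_k=f$, $\phi_j=\phi$, the logarithm of the
factor of node $k$ decreases by $\tau_k\omega(\bar z_k/\tau_k)$. That of job $j$
decreases by
\[
C_j=(1+t_j)\,\omega\big(\bar x_j/(1+t_j)\big).
\]
Subtracting these terms in \eqref{eq:up} and using Lemma~\ref{lem:lev}, we find
\begin{equation}\label{eq:D}
D\ge\sum_kd(\tau_k,\bar z_k)+\sum_jC_j+\frac1{12}\tr H^{-2},
\end{equation}
where
\begin{equation}\label{eq:d}
d(\tau,z)=\tau\,\omega(z/\tau)+d_0(\tau),\qquad
d_0(\tau)=\frac\tau2\log\frac{2\pi}\tau-\frac\tau{12}.
\end{equation}
The properties of $d$ that we need are collected in Lemma~\ref{lem:d} in the
Appendix. By part (a), all terms of \eqref{eq:D} are nonnegative, and
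$\sum_k\bar z_k$, $\tr H^{-1}$ and $\sum_jC_j$ are $O(\log K)$.

\subsubsection{Step 2: nodes with a small mean}
Let $\bar w=\bar z-\one$. The inequality $\omega(s)\ge(s-1)^2/(2\max\{1,s\})$ gives
\[
(\bar x_j-1-t_j)^2\le2\max\{\bar x_j,1+t_j\}\,C_j .
\]
Also $\bar x_j\le\max\{1,\max_k\bar z_k\}=O(\log K)$ and
$\sum_jt_j^2\le\tr H^{-1}$. Hence
\begin{equation}\label{eq:E}
\|P^T\bar w\|^2=\sum_j(\bar x_j-1)^2=O(\log^2K).
\end{equation}
Since $\|\bar w\|^2=K+O(\log^2K)$, we get $\bar w^TH\bar w=K+O(\log^2K)$. By
Cauchy--Schwarz, every vector $v$ satisfies
\[
v^TH^{-1}v\ge\frac{(v^T\bar w)^2}{K+O(\log^2K)} .
\]
Taking $v=\bar w/\|\bar w\|$ shows that $H^{-1}$ has an eigenvalue at least
$1-o(1)$, so $\tr H^{-2}\ge1-o(1)$.

Let $S=\{k:\bar z_k\le K^{-1/2}\}$. Then $|S|\ge K-O(\sqrt K\log K)$. Taking
$v=e_k$ gives $\tau_k\ge(1-O(K^{-1/2}))/K$ for $k\in S$. As $d\ge d_0$ and $d_0$
is increasing,
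\[
\sum_{k\in S}d(\tau_k,\bar z_k)+\frac1{12}\tr H^{-2}\ge\frac12\log(2\pi K)-o(1).
\]
It remains to show that the nodes outside $S$ contribute at least $1-o(1)$ to
\eqref{eq:D}.

\subsubsection{Step 3: the remaining nodes}
The matrix $PP^T$ has nonnegative entries, so its largest eigenvalue $\Lambda$ has
a unit eigenvector $q\ge0$. From $\tr H^{-1}\ge K/(1+\Lambda)$ we get
$1/\Lambda=O(K^{-1}\log K)$. Since
$\Lambda(q^T\bar w)^2\le\|P^T\bar w\|^2$, equation \eqref{eq:E} gives
$q^T\bar w=o(1)$.

Let $i$ maximize $\bar w_i$. Because $q\ge0$ and $\sum_kq_k\ge1$, we have
$\bar w_i\ge-o(1)$. In particular $i\notin S$. If some other node has
$\bar z_k\ge0.3$, then by Lemma~\ref{lem:d}(b),(c) these two nodes contribute at
least $0.74+0.27-o(1)$, which suffices.

Otherwise $\bar w_k\le-0.7$ for all $k\ne i$, and therefore
\[
\bar w_i\ge q_i\bar w_i-o(1)\ge0.7\sum_{k\ne i}q_k-o(1)\ge0.7\sqrt{1-q_i^2}-o(1).
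\]
The matrix $H^{-1}$ has eigenvalue $1/(1+\Lambda)$ on $q$ and eigenvalues at most
one elsewhere, so $\tau_i\le1-q_i^2+o(1)$. Thus
$\bar z_i\ge1+0.7\sqrt{\tau_i}-o(1)$. Lemma~\ref{lem:d}(b),(d) now gives
$d(\tau_i,\bar z_i)\ge1-o(1)$, which proves \eqref{eq:goal}. \qed

\subsection{Extensions}

\subsubsection{Multiplicative corrections}
The \emph{error factor} of an estimate $\widetilde G>0$ is
$\max\{G/\widetilde G,\widetilde G/G\}$.

\begin{corollary}
The estimate $(e/\sqrt2)^{K/2}\hG$ has error factor at most
$(e\sqrt2)^{K/2}<2^K$ on every network. For $K\ge2$, any estimate $M\hG$ whose
multiplier depends only on $K,R,N_1,\dots,N_R$ has worst-case error factor at
least $e^{K/2-1}(K-1)^{-1/4}$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:bounds}. For the second, compare a
star network with the network of equal populations in which class $r$ stays at
node $r$. There \eqref{eq:rho} factorizes and gives the ratio
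$\rho'=e^{\mu(1)+m\mu(n+1)}$, which tends to $e/\sqrt{2\pi}$ as $n\to\infty$. Both
networks receive the same multiplier, so one of them has error factor at least
$\sqrt{\rho/\rho'}$. Take limits as in the proof of Theorem~\ref{thm:star}(i).
\end{proof}

\subsubsection{Models with few classes}
\begin{corollary}
Let $1\le R<K$ and $U=e^K(2\pi)^{-(K-R)/2}$. The supremum of $G/\hG$ over networks
with $K$ single-server nodes and $R$ classes lies between $U/(e\sqrt R)$ and $U$.
\end{corollary}
\begin{proof}
At $a=1$, Lemma~\ref{lem:lev} gives
$\sum_jt_j^2\le\sum_k\tau_k(1-\tau_k)\le-\sum_k\tau_k\log\tau_k$. Then
\eqref{eq:up} implies $\log\rho\le K-\frac12\log(2\pi)\tr H^{-1}$. Since $P$ has
rank at most $R$, we have $\tr H^{-1}\ge K-R$. For the lower bound, take star
networks on $R+1$ nodes and add $K-R-1$ idle nodes. Each multiplies $\rho$ by
$e/\sqrt{2\pi}$.
\end{proof}

\section{Logistic sampling}\label{sec:mc}
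One may try to remove the error of LE by using its Gaussian as an importance
sampling proposal. Fix $\epsilon\ge0$ and a network with $K\ge2$ and no infinite
servers. Then $G^\epsilon$ is an explicit multiple of
$Z=\int_{\R^{K-1}}e^{-\Phi(x)}dx$~\cite{Cas}, where $x_K=0$ and
\[
\Phi(x)=(N+Ka)\log\sum_ke^{x_k}-a\sum_kx_k-\sum_rN_r\log\sum_k\theta_{kr}e^{x_k}.
\]
Logistic sampling draws $J$ independent points from a normal law
$\mathcal N(\hat x,A^{-1})$ with density $\varphi$, and returns the average
$\widehat Z_J$ of $e^{-\Phi}/\varphi$. In \cite{Cas}, $\hat x$ minimizes $\Phi$
and $A$ is the Hessian there. It is well known that a proposal with light tails
can have infinite variance~\cite{Gew}. Here we obtain the resulting rate. Let
\begin{gather*}
\Phi_\infty(x)=(N+Ka)\max_kx_k-a\sum_kx_k-\sum_rN_r\max_{k:\theta_{kr}>0}x_k,\\
\kappa=\min\{\Phi_\infty(x):x^TAx=1\}.
\end{gather*}
Since $\Phi_\infty(x)\ge a\sum_k(\max_lx_l-x_k)$, we have $0<\kappa<\infty$.

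\begin{theorem}\label{thm:ls}
Fix a network with $K\ge2$ and no infinite servers, any $\epsilon\ge0$, any
$\hat x$ and any positive definite $A$. As $J\to\infty$, the probability that
$\widehat Z_J<Z$ tends to one, and
\[
\frac{\log|1-\widehat Z_J/Z|}{\sqrt{2\log J}}\longrightarrow-\kappa
\quad\text{in probability.}
\]
\end{theorem}
\begin{proof}
In the coordinates $\xi=A^{1/2}(x-\hat x)$, write the normalized target density as
$e^{-V(\xi)}$. The function $V$ is Lipschitz, say with constant $L$, and differs
from $\Phi_\infty(A^{-1/2}\xi)$ by a bounded amount. The weight
$W=e^{-\Phi}/(Z\varphi)$ has mean one, and
$\log W=\|\xi\|^2/2-V(\xi)+\text{const}$. Define
\[
T(s)=\mathbb E[W;W>s]=\int_{W>s}e^{-V(\xi)}d\xi .
\]

Along any ray from the origin, $\log W$ has slope at least $\|\xi\|-L$. For large
$s$, the set $\{W>s\}$ therefore meets each ray in the points beyond a radius
$\sqrt{2\log s}+O(1)$, uniformly in the direction. In particular $T$ is continuous
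for large $s$. Moreover,
\begin{equation}\label{eq:T}
\log T(s)=-(\kappa+o(1))\sqrt{2\log s}.
\end{equation}
The upper bound in \eqref{eq:T} follows from $V(\xi)\ge\kappa\|\xi\|-O(1)$. For
the lower bound, integrate over a unit ball inside $\{W>s\}$, centered at distance
$\sqrt{2\log s}+O(1)$ on a ray that attains $\kappa$.

For fixed $M>1$, replacing $s$ by $Ms$ increases all these radii by at most some
$h_s=o(1)$. Shifting each ray outward by $h_s$ gives
$T(s)\ge T(Ms)\ge e^{-Lh_s}T(s)$. Thus $T$ is slowly varying. It follows that
\[
s\Pr(W>s)=o(T(s)),\qquad \mathbb E[W^2;W\le s]=o(sT(s)).
\]
The first estimate holds because $s\Pr(W>s)\le T(s)-T(Ms)+T(s)/M$ for every $M>1$.
For the second, the left side equals $\int_0^s(T(u)-T(s))\,du$, and Karamata's
theorem gives $\int_0^sT\sim sT(s)$~\cite[VIII.9]{Fel}.

We finish with the classical truncation argument. For large $J$, choose $s_J$ with
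$s_J=JT(s_J)$. By \eqref{eq:T}, $\log s_J\sim\log J$. The probability that some
weight exceeds $s_J$ is at most $J\Pr(W>s_J)=o(1)$. The average of $J$ copies of
$W\mathbf 1_{W\le s_J}$ has mean $1-T(s_J)$ and variance $o(T(s_J)^2)$. By
Chebyshev's inequality, $(1-\widehat Z_J/Z)/T(s_J)\to1$ in probability. Both
claims now follow from \eqref{eq:T}.
\end{proof}

The theorem is asymptotic and does not say at which $J$ this regime begins. It is
consistent with the experiments in \cite{Cas} on small models with two jobs per
class. For $J=10,100,1000$, the reported errors of logistic sampling are $23.1\%$,
$12.1\%$ and $6.0\%$, against $28.9\%$, $9.3\%$ and $3.0\%$ for the earlier Monte
Carlo method tested there.

\section{Conclusion}\label{sec:concl}
For networks of single-server and infinite server nodes, the error of the logistic
expansion is bounded in terms of the number $K$ of single-server nodes alone.
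Without perturbation, the worst-case factor is asymptotic to
$e^{K-1}/\sqrt{2\pi K}$. A multiplicative correction that removes more than half
of this exponent must depend on the demands.

We have not determined the best lower bound on $G/\hG$. We know of no network on
which \eqref{eq:LE} overestimates $G$, and we leave open whether the constant
$2^{-K/2}$ can be replaced by $1$.

\appendix

\section{Peakedness}
The following is a special case of the comparison principle of \cite{Kan}. We
include its short proof.

\begin{lemma}\label{lem:peak}
Let $g(s)=(1-s^2)^\alpha$ for $|s|\le h$ and $g(s)=0$ otherwise, where
$\alpha\ge0$ and $0<h<1$. Suppose that $b>0$ and $\int g\ge\sqrt{2\pi/b}$. Then
every bounded, even, log-concave $\psi:\R^K\to[0,\infty)$ satisfies
\[
\int\psi(w)\prod_kg(w_k)\,dw\ge\int\psi(w)\,e^{-b\|w\|^2/2}\,dw .
\]
\end{lemma}
\begin{proof}
The function $\log g(s)+bs^2/2$ is concave in $s^2$ and vanishes at zero. So the
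set where $g(s)\ge e^{-bs^2/2}$ is a symmetric interval. As $t$ grows,
$\int_{-t}^t(g(s)-e^{-bs^2/2})\,ds$ first increases and then decreases to a
nonnegative limit. It is therefore nonnegative for all $t$.

Now replace the factors $g(w_k)$ with Gaussians one at a time. At each step,
integrate the remaining factors over the other $K-1$ variables. The result is an
even function of $w_k$. It is log-concave, since marginals of log-concave
functions are log-concave~\cite{Pre}. Hence it is a mixture of indicators of
symmetric intervals, and the replacement cannot increase the integral.
\end{proof}

\section{The cost of a node}
\begin{lemma}\label{lem:d}
For $0<\tau\le1$ and $z>0$, the functions in \eqref{eq:d} have the following
properties.
\begin{enumerate}
\item[(a)] $d_0$ is increasing and $d(\tau,z)\ge z/2+\tau/8$.
\item[(b)] $d$ is $1$-Lipschitz in $z$ for $z\ge1/2$, and nondecreasing in $z$ for
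$z\ge1$.
\item[(c)] $d\ge0.27$ if $z\ge0.3$, and $d\ge0.74$ if $z\ge1$.
\item[(d)] $d\ge1$ if $z\ge1+0.7\sqrt\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $d_0'(\tau)\ge\frac12\log2\pi-\frac7{12}>0$ and $d_0(\tau)\ge0.83\tau$.
Together with $\omega(s)\ge s/2-\log2$ this gives (a). Part (b) follows from
$\partial_zd=1-\tau/z$. Next write
\[
d(\tau,z)=z+\frac\tau2\log\frac\tau{z^2}-\beta\tau,\qquad
\beta=\frac{13}{12}-\frac12\log2\pi<0.165 .
\]
The minimum over all $\tau>0$ is $z-\frac12e^{2\beta-1}z^2\ge z-0.26z^2$. This
proves (c) for $z\le1$, and (b) extends it to larger $z$.

For (d), by (b) it suffices to take $z=1+0.7u$ with $u=\sqrt\tau$. Then
\[
d=1+u\big(0.7-u\log(0.7+1/u)-\beta u\big).
\]
The tangent bound $\log s\le s/1.7+\log1.7-1$ gives
$u\log(0.7+1/u)\le0.589-0.057u$. The expression in parentheses is thus at least
$0.111-0.108u>0$.
\end{proof}

\end{document}
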